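# Sharp Thresholds and Optimal Sample Complexity for Estimating Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well the privacy parameter of a local mechanism can be estimated from its outputs alone. Gorla, Jalouzot, Granese, Palamidessi and Piantanida gave estimators for local differential privacy (LDP) and local Rényi differential privacy (LRDP) when the output densities are $C$-Lipschitz on an interval of width $W$ and $C<2/W^2$. We determine the sample complexity of both problems up to constant factors, including its dependence on the confidence and its blow-up as $C$ approaches $2/W^2$. For precision $\gamma$, the optimal orders are $\gamma^{-4}\log(1/\gamma)$ for LDP and $\gamma^{-3}$ for LRDP, whereas the earlier estimators use at least order $\gamma^{-5}$ samples. We also show that $2/W^2$ is the exact threshold for estimation over the whole Lipschitz class. At the threshold, only the Rényi orders $\alpha<2$ can be estimated, at cost $\gamma^{-3/(2-\alpha)}$. Finally, a sequential estimator handles every mechanism with positive Lipschitz densities, with no restriction on $C$.

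## I. Introduction

Differential privacy [2] limits how much the output distribution of a randomized mechanism may depend on an individual's data. In the local model [3], each user applies the mechanism to their own value $x$ and releases a sample from a density $p_x$. The mechanism is $\epsilon$-LDP if all ratios $p_{x_1}(z)/p_{x_2}(z)$ are at most $e^\epsilon$. The Rényi variant [4] bounds a moment of these ratios instead.

A user who cannot inspect the mechanism can still run it on chosen inputs and try to estimate $\epsilon$. Gorla et al. [1] proved that this is impossible in general. Their main positive result is a histogram estimator for densities that are $C$-Lipschitz in the output, with $C<2/W^2$, and $D$-Lipschitz in the input.

That result leaves two questions. The first is how many samples are really needed, since [1] gives no lower bound under these assumptions. The second is whether the restriction on $C$ can be lifted. It already excludes the truncated Laplace mechanism with $\epsilon=1.25$ [1, Table I].

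### A. Our contribution

We answer both questions. After rescaling to $W=1$, the results are as follows.

- **Optimal sample complexity.** For $C<2$ we prove matching upper and lower bounds for LDP (Theorems 2 and 3) and for every Rényi order (Theorems 6 and 7). No logarithmic gap remains. The lower bounds allow adaptive queries and adaptive stopping.
- **The exact threshold.** An almost surely halting estimator for the whole class exists if and only if $C<2$, or $C=2$ and the Rényi order is below $2$ (Theorems 1, 3, 5 and 7).
- **Estimation beyond the threshold.** For every $C$, one sequential estimator is correct on all mechanisms with positive densities, without knowing a lower bound on them (Theorems 4 and 8). For LDP, positivity is necessary, and the cost is optimal when $C\ge3$.

The table shows the dependence on $\gamma$ when the other parameters are fixed.

| Quantity | Samples used in [1] | Optimal number |
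|---|---|---|
| LDP, one pair | $\gamma^{-3}$ (too few, see Remark 1) | $\gamma^{-3}\log(1/\gamma)$ |
| LDP, whole mechanism | $\gamma^{-5}$ | $\gamma^{-4}\log(1/\gamma)$ |
| LRDP, one pair | $\gamma^{-3}\log(1/\gamma)$ | $\gamma^{-2}$ (exponent known [7]) |
| LRDP, whole mechanism | $\gamma^{-5}\log(1/\gamma)$ | $\gamma^{-3}$ |
| LRDP, whole mechanism, $C=2$, $\alpha<2$ | not covered | $\gamma^{-3/(2-\alpha)}$ |

Section II sets up the model. Sections III and IV treat LDP and LRDP, and Section V lists open questions. The body explains the ideas, and the appendix contains complete proofs.

### B. Related work

The closest work is [1], whose model, histograms and input grid we keep. All comparisons refer to its arXiv version. Its estimator draws new samples for every pair of grid points. Reusing samples is an easy saving, but it does not reach the optimum: we prove that fixing the queries in advance costs an additional logarithm of the grid size.

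Askin, Kutta and Dette [5] give asymptotic confidence bounds for pure privacy on fixed pairs of inputs. Kutta, Askin and Dunsche [6] do so for Rényi privacy, using a floor on the estimated density that is similar in purpose to our smoothing step. Krishnamurthy et al. [7] obtain the parametric rate for the Rényi divergence of two sufficiently smooth densities bounded below by a constant. What is new in Theorem 6 is therefore the sharp behavior as that constant tends to zero. Kim, Varshney and Alabi [8] prove near-optimal guarantees for Rényi auditing with class-restricted variational estimators. Testing and estimation of approximate privacy are studied in [9], [10]. These works do not determine the cost of the supremum over a continuum of inputs.

Several of our techniques have classical origins. Adaptivity is known to remove a union-bound logarithm in best-arm identification [11] and in the noisy evaluation of DNF formulas of bounded width [12]. Lemma 3 is an analogue for a function of two unknown distributions. Our lower bounds combine the least-sampled-arm argument of [13] with the second-moment method for mixtures [14], the usual source of logarithms in sup-norm problems. Lemma 4 uses minimum-distance estimation and a standard peeling argument for weighted empirical processes [15].

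## II. Preliminaries

### A. Local and Rényi differential privacy

Inputs and outputs range over $[0,1]$. This loses nothing: rescaling an output interval of width $W$ and an input interval of width $W'$ replaces $C$ by $CW^2$ and $D$ by $DWW'$.

A mechanism $p_{Z|X}$ is a family of densities $p_x=p_{Z|X}(\cdot|x)$. For $1<\alpha<\infty$, let
$$F(p,q)=\int_0^1p^\alpha q^{1-\alpha},\qquad D_\alpha(p\|q)=\frac{\log F(p,q)}{\alpha-1},$$
and let $D_\infty(p\|q)=\sup_z\log(p(z)/q(z))$. Recall that $F\ge1$ and that $F$ is jointly convex. The quantities to be estimated are
$$\epsilon^\star_\alpha(x_1,x_2)=D_\alpha(p_{x_1}\|p_{x_2}),\qquad \epsilon^\star_\alpha(p_{Z|X})=\sup_{x_1,x_2}\epsilon^\star_\alpha(x_1,x_2).$$
LDP is the case $\alpha=\infty$, where we write $\epsilon^\star$.

### B. Lipschitz mechanisms

For $C,D>0$, let $\mathcal L_C$ be the set of $C$-Lipschitz densities on $[0,1]$. Let $\mathcal M(C,D)$ be the set of mechanisms with all $p_x\in\mathcal L_C$ and $\|p_x-p_{x'}\|_\infty\le D|x-x'|$. The *floor* of a mechanism is $\min_{x,z}p_x(z)$, and the mechanism is *positive* if its floor is positive. Throughout,
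$$\tau=1-C/2,\qquad u=u(z)=\min(z,1-z).$$
The next lemma refines [1, Lemma 1]. For $C\le2$, it shows that a density can be small only near an endpoint.

**Lemma 1.** *Every $p\in\mathcal L_C$ satisfies $|p-1|\le C/2$. If $C\le2$, then $p\ge\tau+Cu/2\ge u+\tau/2$.*

### C. Black-box estimators

An estimator knows $C$, $D$, the precision $\gamma$ and the confidence $\delta$. It repeatedly chooses an input $x$ and receives a fresh sample from $p_x$. Its choices and its stopping time may be randomized and may depend on earlier answers. It is *correct* on a class if, for every member, with probability at least $\delta$ it halts and returns the target within $\gamma$.

We put $\beta=1-\delta$ and assume $\beta\le1/4$, except in Theorems 1 and 5. Let $N_\alpha$ be the infimum, over estimators of $\epsilon^\star_\alpha(p_{Z|X})$ correct on $\mathcal M(C,D)$, of the worst-case expected number of samples. Define $n_\alpha$ in the same way for $\epsilon^\star_\alpha(x_1,x_2)$, when there are just two inputs with arbitrary densities in $\mathcal L_C$. Our upper bounds on $N_\alpha$ and $n_\alpha$ hold with a deterministic sample budget.

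The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide absolute constants in the results of Section III. In those of Section IV, the constants may depend on $\alpha$ and on a parameter $\kappa$ fixed there.

## III. On the estimation of $\epsilon$ in Local Differential Privacy

### A. Impossibility result

The impossibility theorem of [1] uses Bernoulli distributions. Its idea of hiding a large ratio on a rare event also works inside the Lipschitz class, at every mechanism that has a zero.

**Theorem 1 (Impossibility).** *Let $C,D,\gamma>0$ and $0<\delta<1$. Suppose an estimator of $\epsilon^\star(p_{Z|X})$ is correct on the positive members of $\mathcal M(C,D)$. Then, on every member with floor zero, it halts with probability at most $1-\delta$. In particular, for $C\ge2$ no almost surely halting estimator is correct on $\mathcal M(C,D)$.*

### B. Estimating $\epsilon^\star(x_1,x_2)$

We first give a uniform guarantee for the histogram.

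**Lemma 2.** *Let $0<\xi\le\min(1,C)$ and $0<\rho\le1/2$. Let $p\in\mathcal L_C$ satisfy $p\ge\mu$ for a known $\mu>0$. A histogram built from*
$$O\Big(\frac{C}{\mu^2\xi^3}\log\frac{C}{\mu\xi\rho}\Big)$$
*samples gives a positive $\hat p$ with $\|\log\hat p-\log p\|_\infty\le\xi$, with probability at least $1-\rho$. If $C<2$ and $\mu=\tau$, the logarithm can be replaced by $\log(C/(\xi\rho))$.*

**Theorem 2 (Optimality for a pair).** *If $0<C<2$ and $\gamma\le C/32$, then*
$$n_\infty\asymp\frac{C}{\tau^2\gamma^3}\log\frac{C}{\gamma\beta}.$$

*Proof idea.* Lemma 2 gives the upper bound. For the lower bound, take a density that is flat, at height about $\tau$, on an interval of length $\tau/2$. This interval has room for order $C/\gamma$ disjoint dips of relative depth $2\gamma$, and the estimator must exclude all of them.

**Remark 1.** For fixed $C$ and $\delta$, condition (7) of [1] allows $n=O(\gamma^{-3})$ samples. Hence [1, Theorem 2] cannot hold as stated for small $\gamma$. Its proof applies a tail bound for a fixed bin to the bin selected from the data. A union bound over the bins repairs the proof, and Theorem 2 shows that the resulting logarithm is unavoidable.

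### C. Estimating $\epsilon^\star(p_{Z|X})$

After discretizing the inputs, we must estimate $\max_{i,j}\Phi(p_i,p_j)$ for $k$ unknown densities. Making all $k$ estimates accurate at once requires failure probability about $\beta/k$ for each. Algorithm 1 avoids this by checking only the pair that currently looks best.

Let $(\mathcal E,d)$ be a metric space containing $p_1,\dots,p_k$, and let $\Phi:\mathcal E^2\to\mathbb R$. We assume the following, for some $\xi,\rho,n_0,\gamma'>0$.

- **(L)** For each $t\ge0$ and each $i$, at most $16^tn_0$ samples from $p_i$ give a *level-$t$ estimate* $\hat p_i^{\,t}\in\mathcal E$. With probability at least $1-32^{-t}\rho$ it is *accurate*, meaning $d(\hat p_i^{\,t},p_i)\le2^{-t}\xi$.
- **(S)** If $d(f,p_i)\le3\xi$ and $d(g,p_j)\le3\xi$, then $|\Phi(f,g)-\Phi(p_i,p_j)|\le\gamma'$.

**Algorithm 1: Select and verify**

1. Set $T=\lceil\log_{32}k\rceil$. For every $i$, set $t_i=0$ and compute $\hat p_i^{\,0}$.
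2. Choose $(i,j)$ maximizing $\Phi(\hat p_i^{\,t_i},\hat p_j^{\,t_j})$, and call this value $V$.
3. While $\min(t_i,t_j)<T$:
   - Take $r\in\{i,j\}$ with the smaller level. Increase $t_r$ by one, put $t=t_r$, and compute $\hat p_r^{\,t}$ from fresh samples.
   - If $d(\hat p_r^{\,t},\hat p_r^{\,t-1})>3\cdot2^{-t}\xi$, raise an *alarm* and go to step 2.
4. Return $V$.

The algorithm aborts if the next batch would take it beyond $150kn_0$ samples.

**Lemma 3.** *Under (L) and (S), with probability at least $1-5\rho$, Algorithm 1 does not abort and returns $\max_{i,j}\Phi(p_i,p_j)$ within $\gamma'$.*

The reason is that an alarm at level $t$ wastes order $16^tn_0$ samples but has probability of order $32^{-t}\rho$. This gives our main result for LDP.

**Theorem 3 (Optimality for a mechanism).** *If $0<C<2$ and $\gamma\le\min\{C/32,\ D/(8\tau)\}$, then*
$$N_\infty\asymp\frac{CD}{\tau^3\gamma^4}\log\frac{C}{\gamma\beta}.$$
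*For estimators whose queries are fixed in advance, the lower bound holds with the larger logarithm $\log(CD/(\tau\gamma^2\beta))$.*

### D. On the assumption $C<2$

By Theorem 1, beyond the threshold one can only hope to handle positive mechanisms. All of them can be handled. Since $\mathcal M(C,D)$ grows with $C$ and $D$, it suffices to consider $C\ge2$ and $D\ge1$.

**Theorem 4 (Arbitrary Lipschitz constants).** *Let $C\ge2$, $D\ge1$ and $\gamma\le1/32$. There is an estimator of $\epsilon^\star(p_{Z|X})$ that is correct on all positive members of $\mathcal M(C,D)$. On a mechanism with floor $\mu$, which the estimator does not know, its expected number of samples is*
$$O\Big(\frac{CD}{\mu^3\gamma^4}\log\frac{C}{\mu\gamma\beta}\Big).$$
*For $C\ge3$ and $\mu\le1/2$, this order is necessary in the worst case, even for an estimator that is promised a floor of at least $\mu$.*

*Proof idea.* Replacing each output by a uniform sample with probability $s$ creates a mechanism with floor at least $s$. Algorithm 1 can estimate its floor. We halve $s$ until that floor is clearly larger than $s$, which certifies $\mu\ge s$.

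Theorem 4 covers the truncated Laplace and Gaussian mechanisms of [1] at every noise scale.

## IV. On the estimation of $\epsilon$ in Local Rényi Differential Privacy

In this section $1<\alpha<\infty$.

### A. Impossibility result

**Theorem 5 (Impossibility).** *Let $C,D,\gamma>0$ and $0<\delta<1$. Suppose an estimator of $\epsilon^\star_\alpha(p_{Z|X})$ is correct on the positive members of $\mathcal M(C,D)$. Then it halts with probability at most $1-\delta$ on every member that has $\int p_{x_0}^{1-\alpha}=\infty$ for some $x_0$. In particular, no almost surely halting estimator is correct on $\mathcal M(C,D)$ if $C>2$, or if $C=2$ and $\alpha\ge2$.*

### B. Estimating $\epsilon^\star_\alpha(x_1,x_2)$

In all remaining cases, the difficulty is governed by the scale
$$
\eta=\begin{cases}
\max\{\gamma\tau^{\alpha-1},\ \gamma^{1/(2-\alpha)}\},&1<\alpha<2,\\
\gamma\tau\log(e/\tau),&\alpha=2,\\
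\gamma\tau,&\alpha>2.
\end{cases}
$$
Fix $\kappa>0$, and let $\gamma_0>0$ be a sufficiently small constant depending only on $\alpha$ and $\kappa$. We call the parameters *admissible* if:

- $\kappa\le C\le2$, with $C<2$ when $\alpha\ge2$;
- $\gamma\le\gamma_0$, with $\gamma\le\gamma_0/\log(e/\tau)$ when $\alpha=2$.

**Theorem 6 (Optimality for a pair).** *For admissible parameters, $n_\alpha\asymp\eta^{-2}\log(1/\beta)$.*

For the upper bound we use a distance that can be learned at the parametric rate and still controls the divergence. Suppose $C<2$, and put
$$\theta=\tfrac14\min(\alpha-1,1),\qquad\phi(y)=\tau^{2\theta}(y+\tau^2)^{1/2-\theta}.$$
For two distributions with distribution functions $P$ and $Q$, let
$$d(P,Q)=\max\big\{\|\phi(P)-\phi(Q)\|_\infty,\ \|\phi(1-P)-\phi(1-Q)\|_\infty\big\}.$$
We also write $d(p,q)$ for densities. Finally, let $\Lambda(\sigma)$ be $\sigma^{\alpha-1}$ if $\alpha<2$, $\sigma\log(e/\sigma)$ if $\alpha=2$, and $\sigma$ if $\alpha>2$.

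**Lemma 4.** *Let $0<C<2$, $0<\xi\le\tau$ and $p,q,\tilde p,\tilde q\in\mathcal L_C$. The following hold, with constants depending only on $\alpha$.*

1. *$d(p,q)\le\|p-q\|_\infty$.*
2. *If $d(p,\tilde p)\le\xi$ and $d(q,\tilde q)\le\xi$, then $|D_\alpha(p\|q)-D_\alpha(\tilde p\|\tilde q)|\lesssim\xi/\Lambda(\tau)$.*
3. *For $\rho\le1/2$, $O(\xi^{-2}\log(1/\rho))$ samples from $p$ give $\hat p\in\mathcal L_C$ with $d(\hat p,p)\le\xi$, with probability at least $1-\rho$.*

The estimator fits a member of $\mathcal L_C$ to each empirical distribution in the distance $d$, and returns the divergence of the two fits. When $\alpha<2$ and $\tau$ is very small or zero, it first mixes the outputs with a little uniform noise.

### C. Estimating $\epsilon^\star_\alpha(p_{Z|X})$

Lemma 4 supplies conditions (L) and (S), so Algorithm 1 applies again.

**Theorem 7 (Optimality for a mechanism).** *For admissible parameters and $D\ge\kappa$,*
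$$N_\alpha\asymp\frac{D}{\eta^3}\log\frac1\beta.$$
*For estimators whose queries are fixed in advance, the lower bound holds with $\log(D/(\eta\beta))$ in place of $\log(1/\beta)$.*

For fixed $C<2$ the cost is thus of order $\gamma^{-3}$, and only adaptive estimators attain it. For $C=2$ and $\alpha<2$ it is of order $\gamma^{-3/(2-\alpha)}$. Positive mechanisms can again be handled beyond the threshold.

**Theorem 8 (Arbitrary Lipschitz constants).** *Let $C\ge2$, $D\ge1$ and $\gamma\le1$. There is an estimator of $\epsilon^\star_\alpha(p_{Z|X})$ that is correct on all positive members of $\mathcal M(C,D)$. On a mechanism with unknown floor $\mu$, it uses $O(C^2D\mu^{-5}\gamma^{-3}\log(1/\beta))$ samples in expectation.*

## V. Conclusion and Future work

We have identified the Lipschitz classes on which the LDP and LRDP parameters can be estimated, and the optimal number of samples on those classes. The bounds concern samples only. We have not optimized numerical constants or running time, and we report no experiments.

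We do not claim that the powers of $C$ and $\mu$ in Theorem 8 are optimal. Other open cases are the coarse-precision range $\gamma\gtrsim1/\log(e/\tau)$ at $\alpha=2$, bounds that are uniform in $\alpha$, and multidimensional outputs.

## Appendix: Proofs

We use two standard inequalities.

- **Chernoff.** If $S$ is binomial with mean $M$ and $0<y\le1$, then $\Pr(|S-M|>yM)\le2e^{-y^2M/3}$.
- **DKW [16].** The empirical distribution function $P_n$ of $n$ independent samples from $P$ satisfies $\Pr(\|P_n-P\|_\infty>y)\le2e^{-2ny^2}$.

### A. Lipschitz densities and impossibility

**Proof of Lemma 1.** Since $\int p=1$,
$$|p(z)-1|\le C\int_0^1|z-t|\,dt=C/2-Cz(1-z).$$
Now use $z(1-z)\ge u/2$ and $\tau+Cu/2=u+\tau(1-u)\ge u+\tau/2$. ∎

**Proof of Theorems 1 and 5.** Let $x_0$ be an input at which $p_{x_0}$ has a zero (Theorem 1), or at which $\int p_{x_0}^{1-\alpha}=\infty$ (Theorem 5). Suppose the estimator halts with probability greater than $\beta$. Then there are $n$, $M$ and $t\in(0,1)$ such that the event
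$$A=\{\text{it halts within }n\text{ queries and returns at most }M\}$$
has probability greater than $\beta+nt$.

Let $s=\min(1/2,D/C)$. For $0<s'\le1/2$, put $s_x=s'+s|x-x_0|$ and
$$\tilde p_x=(1-t)p_x+t\big((1-s_x)p_{x_0}+s_x\big).$$
Because $|1-p_{x_0}|\le C/2$, this is a convex combination of two members of $\mathcal M(C,D)$. It is therefore in $\mathcal M(C,D)$, and it is positive. A query to $\tilde p$ can be coupled with the same query to $p$ so that the answers differ with probability at most $t$. Hence $A$ has probability greater than $\beta$ under $\tilde p$, for every $s'$.

Choose $x_1$ with $|x_1-x_0|\ge1/2$. Then $\tilde p_{x_1}\ge ts/2$ and $\tilde p_{x_0}\le p_{x_0}+s'$. In the two cases, respectively,
$$D_\infty(\tilde p_{x_1}\|\tilde p_{x_0})\ge\log\frac{ts}{2s'},\qquad F(\tilde p_{x_1},\tilde p_{x_0})\ge(ts/2)^\alpha\int(p_{x_0}+s')^{1-\alpha}.$$
The relevant bound tends to infinity as $s'\to0$, by monotone convergence in the second case. For small $s'$ the target exceeds $M+\gamma$, so the answer is wrong on $A$. This contradicts correctness.

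For the last assertions, take $p_x(z)=C(z-1+\sqrt{2/C})_+$ for all $x$. This density vanishes on an interval if $C>2$, and it equals $2z$ if $C=2$. ∎

### B. The selection algorithm and a general lower bound

**Proof of Lemma 3.** Imagine that all $\hat p_i^{\,t}$ with $t\le T$ are drawn in advance, and first ignore the budget. The algorithm terminates, because every alarm follows an increase of a level.

*Precision.* Fix a maximizing pair $(i^\star,j^\star)$. With probability at least $1-3\rho$, its estimates are accurate at all levels. By (S), every selection then has $V\ge\Phi(p_{i^\star},p_{j^\star})-\gamma'$.

With probability at least $1-k32^{-T}\rho\ge1-\rho$, all level-$T$ estimates are accurate. Let $r$ belong to the last selected pair, and let $t$ be its level at the time of selection. No alarm followed, so
$$d(\hat p_r^{\,t},p_r)\le\sum_{l=t+1}^T3\cdot2^{-l}\xi+2^{-T}\xi\le3\xi.$$
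By (S), the returned value is at most $\max_{i,j}\Phi(p_i,p_j)+\gamma'$.

*Cost.* Call one execution of steps 2 and 3 a round. Within a round, the computed levels are nondecreasing and each occurs at most twice. A round whose last computed level is $t$ therefore costs at most $3\cdot16^tn_0$. In particular, the final round costs at most $3\cdot16^Tn_0\le48kn_0$.

Every other round ends with an alarm at some $(r,t)$, and each $(r,t)$ is used at most once. An alarm there requires $\hat p_r^{\,t}$ or $\hat p_r^{\,t-1}$ to be inaccurate, which has probability at most $33\cdot32^{-t}\rho$. The expected total cost of these rounds is at most
$$k\sum_{t\ge1}3\cdot16^tn_0\cdot33\cdot32^{-t}\rho=99\rho kn_0.$$
By Markov's inequality, this cost exceeds $99kn_0$ with probability at most $\rho$. Otherwise the whole run, including step 1, costs at most $148kn_0$ and does not abort. ∎

All sample lower bounds come from the next lemma.

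**Lemma 5.** *Let $p^0$ be a mechanism, and let $B_1,\dots,B_k$ be disjoint sets of inputs on which $p^0_x$ equals a fixed positive density $q$. Let $\lambda_i$ take values in $[0,1]$ and vanish outside $B_i$. Let $\psi_1,\dots,\psi_m$ satisfy*
$$\psi_j\psi_{j'}=0\ \ (j\ne j'),\qquad\int\psi_j=0,\qquad|\psi_j|\le q/2,\qquad\int\psi_j^2/q\le\chi.$$
*Put $p^{ij}_x=p^0_x+\lambda_i(x)\psi_j$. Suppose the target of every $p^{ij}$ exceeds that of $p^0$ by more than $2\gamma$. Then any estimator correct on all these mechanisms uses $\gtrsim(k/\chi)\log(m/\beta)$ samples in expectation under $p^0$. If its queries are fixed in advance, $m$ can be replaced by $km$ in this bound.*

*Proof.* Let $N<\infty$ be the expected number of samples under $p^0$. Some $B_i$ receives at most $N/k$ queries in expectation. Put $n=\lfloor8N/k\rfloor$. Let $A$ be the event that the estimator halts, makes at most $n$ queries in $B_i$, and answers within $\gamma$ of the target of $p^0$. Markov's inequality and correctness give $\Pr_0(A)\ge5/8$ and $\Pr_{ij}(A)\le\beta$.

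Let $L_j$ be the product of $1+\lambda_i(x)\psi_j(z)/q(z)$ over the first $n$ query–answer pairs $(x,z)$ with $x\in B_i$. Missing factors are set to $1$. Then $\Pr_{ij}(A)=\mathbb E_0[L_j1_A]$.

Under $p^0$, each such answer has density $q$ given the past. Condition on one answer at a time, and use $(1+y)^{-1}\le1-y+2y^2$ for $|y|\le1/2$. This gives
$$\mathbb E_0L_j=1,\qquad\mathbb E_0L_jL_{j'}=1\ \ (j\ne j'),\qquad\mathbb E_0L_j^2\le e^{n\chi},\qquad\mathbb E_0L_j^{-1}\le e^{2n\chi}.$$
The average $\bar L$ of the $L_j$ thus has mean $1$ and variance at most $(e^{n\chi}-1)/m$. Therefore
$$\tfrac14\ge\mathbb E_0[\bar L1_A]\ge\tfrac58-\tfrac12\mathbb E_0|\bar L-1|\ge\tfrac58-\tfrac12\sqrt{(e^{n\chi}-1)/m},$$
so $e^{n\chi}\ge1+9m/16$. By Cauchy–Schwarz we also have
$$(5/8)^2\le\mathbb E_0[L_11_A]\,\mathbb E_0[L_1^{-1}]\le\beta e^{2n\chi}.$$
Since $\beta\le1/4$, the two bounds give $n\chi\gtrsim\log(m/\beta)$.

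If the queries are fixed, at least $k/2$ of the sets $B_i$ receive at most $n$ queries each. Likelihood ratios for different sets are then independent under $p^0$. Averaging over these $i$ as well as over $j$ gives $e^{n\chi}\ge1+9km/32$. ∎

### C. Local differential privacy

**Proof of Lemma 2.** Use $m=\lceil4C/(\mu\xi)\rceil\le5C/(\mu\xi)$ bins of width $w=1/m$. Let $\pi_j$ be the mass of bin $j$, and let $S_j$ be its count among $n$ samples. On that bin, set $\hat p=\max(S_j,1)/(nw)$.

The function $\log p$ is $C/\mu$-Lipschitz, so on bin $j$ it is within $\xi/4$ of $\log(\pi_j/w)$. If $|S_j/(n\pi_j)-1|\le\xi/4$, then $|\log(S_j/(n\pi_j))|\le\xi/2$. By Chernoff's inequality, the failure probability is at most
$$2\sum_je^{-n\pi_j\xi^2/48}\le2me^{-H},\qquad\text{where }H=\frac{nw\mu\xi^2}{48}\ge\frac{n\mu^2\xi^3}{240C}.$$
This proves the first claim.

Now let $\mu=\tau$. If $C<1$, then $2m\le20C/\xi$. If $C\ge1$, consider a bin separated from the nearer endpoint by $l$ other bins. By Lemma 1, its mass is at least $w(\tau+Clw/2)\ge w\tau(1+l\xi/10)$. There are at most two such bins for each $l$. For $H\ge1$, the failure probability is therefore at most
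$$4e^{-H}\sum_{l\ge0}e^{-l\xi/10}\le44e^{-H}/\xi.$$
In both cases it is at most $44(C/\xi)e^{-H}$, which proves the second claim. ∎

**Proof of Theorems 2 and 3.**

*Upper bounds.* For a pair, apply Lemma 2 to both densities with $\xi=\gamma/2$ and $\rho=\beta/2$, and return the largest logarithmic ratio of the two histograms.

For a mechanism, we give a procedure that works with any known lower bound $\mu$ on the floor. Let $\mathcal E$ consist of the positive functions with bounded logarithm, with $d(f,g)=\|\log f-\log g\|_\infty$. Let $\Phi$ be $1$-Lipschitz in each argument, as is $\Phi(f,g)=\sup\log(f/g)$.

Take the midpoints of $k=\lceil2D/(\mu\gamma)\rceil$ equal input intervals. Every $p_x$ is within distance $D/(2k\mu)\le\gamma/4$ of a midpoint density. Restricting to midpoints thus changes $\sup_{x,x'}\Phi(p_x,p_{x'})$ by at most $\gamma/2$.

Run Algorithm 1 with $\xi=\gamma/12$ and $\rho=\beta/5$. Condition (S) holds with $\gamma'=\gamma/2$. At level $t$, the bound of Lemma 2 is at most $8^t(1+6t)\le4\cdot16^t$ times its value at level $0$, so (L) holds. By Lemma 3, the procedure is correct and has budget
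$$O\Big(k\,\frac{C}{\mu^2\gamma^3}\log\frac{C}{\mu\gamma\beta}\Big).\tag{1}$$
For Theorem 3, take $\mu=\tau$ and use the second claim of Lemma 2.

*Lower bounds.* Put $\ell=\tau/2$ and
$$q(z)=v+C(z-\ell)_+,\qquad v=\tau+C\ell(1-\ell/2)\in[\tau,2\tau].$$
Then $q\in\mathcal L_C$. Let $h=2\gamma v$. The interval $[0,\ell]$ contains
$$m=\lfloor\ell C/(4h)\rfloor\ge\lfloor C/(32\gamma)\rfloor\ge1$$
consecutive intervals of length $4h/C$. On the $j$-th one, let $\psi_j$ interpolate linearly the values $0,-h,0,h,0$ at equally spaced points. Set $\psi_j=0$ elsewhere.

Since $q$ is flat on $[0,\ell]$, we have $q+\lambda\psi_j\in\mathcal L_C$ for $0\le\lambda\le1$. Moreover $|\psi_j|\le q/2$, and
$$\int\frac{\psi_j^2}{q}=\frac{4h^3}{3Cv}\lesssim\frac{v^2\gamma^3}{C},\qquad D_\infty(q\|q+\psi_j)=-\log(1-2\gamma)>2\gamma.$$

Let $p_x^0=q$ for all $x$, so that its target is $0$. For Theorem 2, apply Lemma 5 with $k=1$, $B_1=\{x_2\}$ and $\lambda_1(x_2)=1$.

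For Theorem 3, take $k=\lfloor D/(2h)\rfloor\ge\lfloor D/(8\tau\gamma)\rfloor\ge1$ disjoint open intervals $B_i$ of length $2h/D$. Let $\lambda_i$ be the tent of height $1$ on $B_i$. Each $p^{ij}$ lies in $\mathcal M(C,D)$ and has both $q$ and $q+\psi_j$ among its densities. Lemma 5 gives both stated lower bounds. Constant factors inside the logarithms are harmless because $m/\beta\ge4$. ∎

**Proof of Theorem 4.**

*The estimator.* At stage $r=1,2,\dots$, put $s=2^{-r}$ and simulate the mechanism $(1-s)p_x+s$. It belongs to $\mathcal M(C,D)$, and its floor is $\bar\mu=(1-s)\mu+s\ge s$. Run the procedure behind (1) on it with fresh samples, $\Phi(f,g)=-\inf\log f$, precision $1/8$ and failure probability $\beta2^{-r-1}$. A successful stage yields an estimate $\hat\mu$ within a factor $e^{1/8}$ of $\bar\mu$.

Stop at the first stage that returns $\hat\mu\ge3s$. Then estimate $\epsilon^\star(p_{Z|X})$ by the procedure behind (1), with lower bound $s$ and failure probability $\beta/2$.

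*Correctness.* With probability at least $1-\beta/2$, all stages succeed. Stopping then implies $\bar\mu\ge3e^{-1/8}s\ge2s$. Hence $\mu\ge s$, and the last step is valid.

*Cost.* By (1), a run that stops at the value $s$ uses $O(G(s))$ samples in total, where
$$G(s)=\frac{CD}{s^3\gamma^4}\log\frac{C}{s\gamma\beta}.$$
Choose $r^\star$ with $\mu/10<2^{-r^\star}\le\mu/5$, so that $r^\star\ge3$. A successful stage $r\ge r^\star$ stops, because $\bar\mu\ge3.5s>3e^{1/8}s$. Each such stage fails with probability at most $1/64$. Stage $r^\star+j$ is therefore reached with probability at most $64^{-j}$. Since $G(s/2)\le16G(s)$, the expected cost is $O(G(\mu))$.

*Lower bound.* Repeat the construction for Theorem 3 with
$$v=2\mu,\qquad\ell=1-\sqrt{2/C}\ge1/6,\qquad q(z)=v+(1-v)C(z-\ell)_+.$$
All the mechanisms have floor at least $v-h\ge\mu$. Now $m\gtrsim C/(\mu\gamma)$, $k\gtrsim D/(\mu\gamma)$ and $\chi\lesssim\mu^2\gamma^3/C$, so Lemma 5 gives the claim. ∎

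### D. Local Rényi differential privacy

Capital letters denote the distribution functions of the corresponding densities.

**Proof of Lemma 4.**

*Part 1.* Integrating the bound of Lemma 1 shows that each of $P,Q,1-P,1-Q$ is at least $(u^2+\tau u)/2$. After adding $\tau^2$, each is at least $(u+\tau)^2/4$. We also have $|P-Q|\le u\|p-q\|_\infty$ and $\phi'(y)\le\frac12(y+\tau^2)^{-1/2}$. The mean value theorem gives the claim.

*Part 2.* For $s\in[0,1]$, put $p_s=(1-s)p+s\tilde p$ and $q_s=(1-s)q+s\tilde q$, and let
$$r=p_s/q_s,\qquad g=p_s^\alpha q_s^{1-\alpha},\qquad\nu=\min(p_s,q_s).$$
Then
$$\frac{d}{ds}F(p_s,q_s)=\int\Big[\alpha r^{\alpha-1}(\tilde p-p)-(\alpha-1)r^\alpha(\tilde q-q)\Big].\tag{2}$$
Integrate by parts in $z$. The boundary terms vanish because all four densities have mass one. Almost everywhere $|r'|\le2Cr/\nu$, while $r^{\alpha-1}=g/p_s$ and $r^\alpha=g/q_s$. Hence
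$$\Big|\frac d{ds}F(p_s,q_s)\Big|\le2\alpha^2C\int g\Big(\frac{|\tilde P-P|}{\nu p_s}+\frac{|\tilde Q-Q|}{\nu q_s}\Big).\tag{3}$$
This inequality holds for positive Lipschitz densities with any value of $C$.

Since $\phi\ge\tau\ge\xi$, the values $\phi(P)$ and $\phi(\tilde P)$ are within a factor $2$ of each other. As $\theta\le1/4$, the values $P+\tau^2$ and $\tilde P+\tau^2$ are then within a factor $16$. The mean value theorem gives
$$|\tilde P-P|\lesssim\xi\tau^{-2\theta}(P_s+\tau^2)^{1/2+\theta}.$$
For $z\le1/2$, Lemma 1 gives $\nu\ge\max(z,\tau)$. Thus $P_s\le z(p_s+z)\le2\nu p_s$ and $\tau^2\le\nu p_s$. It follows that
$$\frac{|\tilde P-P|}{\nu p_s}\lesssim\xi\tau^{-2\theta}(\nu p_s)^{\theta-1/2}\le\xi\tau^{-2\theta}\nu^{2\theta-1}.$$
For $z\ge1/2$, use $1-P$ in place of $P$. The term with $Q$ is handled in the same way. By (3),
$$\Big|\frac d{ds}\log F(p_s,q_s)\Big|\lesssim\xi R,\qquad R=\tau^{-2\theta}\,\frac{\int g\nu^{2\theta-1}}{\int g}.$$
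It remains to prove $R\lesssim1/\Lambda(\tau)$.

If $\alpha>2$, then $\nu\ge\tau$ gives $R\le1/\tau$.

If $\alpha<2$, use $\int g\ge1$, $g\le2^\alpha\nu^{1-\alpha}$ and $\nu\ge(\tau+u)/2$. Since $2\theta<\alpha-1$,
$$R\lesssim\tau^{-2\theta}\int_0^\infty(\tau+z)^{2\theta-\alpha}dz\lesssim\tau^{1-\alpha}.$$

If $\alpha=2$, then $\theta=1/4$. It suffices to bound the ratio of the integrals on each half of $[0,1]$, and by symmetry we consider $[0,1/2]$. Put $a_0=p_s(0)$ and $b_0=q_s(0)\in[\tau,2]$. Lemma 1 and the Lipschitz condition give $p_s\asymp a_0+z$ and $q_s\asymp b_0+z$. Where $p_s\le q_s$ we have $g\nu^{-1/2}\le2$, and elsewhere $g\nu^{-1/2}=p_s^2q_s^{-3/2}$. Therefore
$$\int_0^{1/2}g\nu^{-1/2}\lesssim1+a_0^2b_0^{-1/2},\qquad\int_0^{1/2}g\gtrsim1+a_0^2\log(20/b_0).$$
The function $b\mapsto\sqrt b\log(20/b)$ is increasing and bounded on $(0,2]$. So the ratio of these two integrals is $\lesssim\tau^{-1/2}/\log(e/\tau)$, as required.

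*Part 3.* Let $U_n$ be the empirical distribution function of $n$ uniform samples. We first show that, for $0<\Delta\le b$,
$$\Pr\Big(\sup_{y\le\min(b,1)}|U_n(y)-y|>2\Delta\Big)\le4e^{-n\Delta^2/(3b)}.\tag{4}$$
For $b>1$ this follows from DKW. For $b\le1$, let $S=nU_n(b)$. By Chernoff's inequality, $|S/n-b|\le\Delta$ except with probability $2e^{-n\Delta^2/(3b)}$, and in that case $S\le2nb$. Given $S$, the points in $[0,b]$ are independent and uniform on that interval. DKW then gives $\sup_{y\le b}|U_n(y)-Sy/(nb)|\le\Delta$ except with probability $2e^{-n\Delta^2/b}$. This proves (4).

For each $j\ge0$, apply (4) with
$$b_j=4^{j+1}\tau^2,\qquad\Delta_j=\xi\tau2^{j(1+2\theta)}/8\le4^j\tau^2/8.$$
Suppose none of these exceptional events occurs. Given $y\in[0,1]$, choose $j$ with $4^j\tau^2\le y+\tau^2<4^{j+1}\tau^2$. Every $y'$ between $y$ and $U_n(y)$ satisfies $y'+\tau^2\ge4^j\tau^2/2$, so $\phi'(y')\le\tau^{-1}2^{-j(1+2\theta)}$. Hence $|\phi(U_n(y))-\phi(y)|\le\xi/4$.

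The total exceptional probability is at most
$$4\sum_{j\ge0}\exp\big(-n\xi^216^{\theta j}/768\big).$$
This is at most $\rho/2$ once $n$ is a large enough multiple of $\xi^{-2}\log(1/\rho)$.

Apply this bound to the uniform variables $P(Z_i)$ and to $1-P(Z_i)$, where the $Z_i$ are the samples from $p$. With probability at least $1-\rho$, the empirical distribution $P_n$ satisfies $d(P_n,P)\le\xi/4$.

By Part 1 and the Arzelà–Ascoli theorem, $\mathcal L_C$ has a finite $\xi/2$-net for $d$. Let $\hat p$ be the member of the net closest to $P_n$. On the same event, $d(\hat p,p)\le(\xi/2+\xi/4)+\xi/4=\xi$. ∎

**Proof of Theorems 6 and 7.** For a constant $a>0$, define $\sigma=\tau$ if $\alpha\ge2$, and $\sigma=\max\{\tau,(a\gamma)^{1/(2-\alpha)}\}$ if $\alpha<2$. If $\gamma_0<\min(1,1/a)$, admissibility gives
$$0<\sigma<1,\qquad a\gamma\Lambda(\sigma)\le\sigma,\qquad\gamma\Lambda(\sigma)\asymp\eta.\tag{5}$$
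The constants in the last relation also depend on $a$. We use a small $a$ for the upper bounds and a large $a$ for the lower bounds, both depending only on $\alpha$ and $\kappa$.

*Upper bounds.* We first reduce to densities in $\mathcal L_{2(1-\sigma)}$. If $\sigma=\tau$, there is nothing to do. Otherwise $\alpha<2$ and $\sigma^{2-\alpha}=a\gamma$. In that case, replace each output by a uniform sample with probability $\sigma$.

To bound the resulting bias, put $p_s=(1-s)p+s$ and $q_s=(1-s)q+s$. By Lemma 1, both lie between $(s+u)/2$ and $2$. Formula (2) gives, for $s>0$,
$$\Big|\frac d{ds}F(p_s,q_s)\Big|\lesssim\int(s+u)^{-\alpha}\lesssim s^{1-\alpha}.$$
The function $s\mapsto F(p_s,q_s)$ is continuous at $0$, by dominated convergence with a multiple of $u^{1-\alpha}$ as the bound. Since $F\ge1$, every divergence changes by $O(\sigma^{2-\alpha})=O(a\gamma)$. This is at most $\gamma/2$ for small $a$.

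Now apply Lemma 4 to $\mathcal L_{2(1-\sigma)}$, for which $\sigma$ plays the role of $\tau$. Take $\xi=c\gamma\Lambda(\sigma)$ with $c$ small. By (5), we have $3\xi\le\sigma$. By Part 2, moving both arguments by at most $3\xi$ changes $D_\alpha$ by at most $\gamma/4$. Part 3 with $\rho=\beta/2$ then gives the upper bound of Theorem 6.

For Theorem 7, take the midpoints of $k=\lceil D/\xi\rceil$ equal input intervals. By Parts 1 and 2, this discretization changes the target by at most $\gamma/4$. Part 3 gives (L) with $\rho=\beta/5$ and $n_0=O(\xi^{-2}\log(1/\beta))$. Condition (S) holds with $\gamma'=\gamma/4$. By Lemma 3, the total error is at most $\gamma$ with probability at least $1-\beta$, and the budget is $O(D\eta^{-3}\log(1/\beta))$.

*Lower bounds.* Until $a$ is chosen, all implied constants are independent of it. Put $\ell=\sigma/2$ and
$$q(z)=v+\frac C2z+\frac C2(z-\ell)_+,\qquad v=\tau+\frac{C\ell(2-\ell)}4.$$
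This is an increasing member of $\mathcal L_C$. On $[0,\ell]$ it lies between $3\sigma/8$ and $2\sigma$, and on $[0,1]$ it satisfies $q\gtrsim\sigma+z$. Define
$$s=\kappa/4\le1/2,\qquad p(z)=(1-s)q(z)+s\,q(1-z),\qquad r=p/q.$$

**Claim 1:** $F(p,q)\ge F(q,p)$.

Let $J(t)=\sinh((\alpha-\frac12)t)/\sinh(t/2)$, extended continuously to $0$. This function is even. It increases with $|t|$, because $y\coth y$ increases for $y>0$. We have
$$F(p,q)-F(q,p)=\int q\,(r^\alpha-r^{1-\alpha})=\int(p-q)\,J(\log r).$$
For $z<1/2$ we have $(p-q)(z)=-(p-q)(1-z)\ge0$. The numbers $p(z),p(1-z)$ have the same sum as $q(z),q(1-z)$ and are closer together, so their product is at least as large. Hence $\log r(z)\ge-\log r(1-z)\ge0$. The contributions of $z$ and $1-z$ to the last integral therefore have a nonnegative sum. This proves Claim 1.

For $0<h\le\kappa\sigma/(8\pi)$, let $\psi(z)=-h\sin(2\pi z/\ell)$ on $[0,\ell]$, and let $\psi=0$ elsewhere. Then $|\psi'|\le C/2$, so $q+\lambda\psi\in\mathcal L_C$ for $0\le\lambda\le1$. Moreover,
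$$\int\psi=0,\qquad|\psi|\le q/2,\qquad\int\psi^2/q\le2h^2.$$

**Claim 2:** $F(p,q+\psi)\ge\big(1+c_1h/\Lambda(\sigma)\big)F(p,q)$ for a constant $c_1>0$.

On $[0,\ell]$ we have $q(1-z)\ge q(1/2)\ge1/2$, by Lemma 1. Hence, on this interval,
$$r\ge\frac s{4\sigma},\qquad-r'(z)\ge\frac{s\,q(1-z)\,q'(z)}{q(z)^2}\ge\frac{sC}{16\sigma^2}.$$
It follows that $r(z)^\alpha-r(z+\ell/2)^\alpha\gtrsim\sigma^{-\alpha}$ for $0\le z\le\ell/2$. By convexity of $y\mapsto y^{1-\alpha}$,
$$F(p,q+\psi)-F(p,q)\ge(\alpha-1)h\int_0^{\ell/2}\sin\frac{2\pi z}{\ell}\,\big(r(z)^\alpha-r(z+\ell/2)^\alpha\big)\,dz\gtrsim h\sigma^{1-\alpha}.$$
On the other hand,
$$F(p,q)\lesssim\int_0^1(\sigma+z)^{1-\alpha}dz\lesssim\sigma^{1-\alpha}\Lambda(\sigma).$$
This proves Claim 2.

Set $K=e^{2(\alpha-1)}/c_1$, $a=8\pi K/\kappa$ and $h=K\gamma\Lambda(\sigma)$. By (5), this $h$ is at most $\kappa\sigma/(8\pi)$, and $h\asymp\eta$. For $0<\gamma\le1$ we have $1+c_1K\gamma>e^{2(\alpha-1)\gamma}$. Claim 2 thus gives
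$$D_\alpha(p\|q+\psi)>D_\alpha(p\|q)+2\gamma.\tag{6}$$
Lemma 5, with $p^0_{x_1}=p$, $p^0_{x_2}=q$, $k=m=1$ and $\chi=2h^2$, proves the lower bound of Theorem 6.

For Theorem 7, let
$$p^0_x=q+(1-2x)_+(p-q).$$
This mechanism lies in $\mathcal M(C,D)$, because $2\|p-q\|_\infty\le4s\le D$. Its densities fill the segment from $p$ to $q$. By joint convexity, $F$ is largest at a pair of endpoints of this segment. By Claim 1, the target of $p^0$ is therefore exactly $D_\alpha(p\|q)$.

In $(1/2,1)$, place $k=\lfloor D/(4h)\rfloor\gtrsim D/\eta$ disjoint open intervals $B_i$ of length $2h/D$. Let $\lambda_i$ be the tent of height $1$ on $B_i$. Each mechanism $p^0_x+\lambda_i(x)\psi$ lies in $\mathcal M(C,D)$ and has both $p$ and $q+\psi$ among its densities. By (6), Lemma 5 applies with $m=1$ and $\chi=2h^2$. It gives both lower bounds of Theorem 7. ∎

**Proof of Theorem 8.** Find a lower bound $s$ on the floor by the stages in the proof of Theorem 4. Only the last step changes.

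Perturbing both log-densities by at most $y$ changes $D_\alpha$ by at most $y(2\alpha-1)/(\alpha-1)$. A grid of $k=O(D/(s\gamma))$ inputs therefore has discretization error at most $\gamma/2$.

Let $\mathcal E=\{f\in\mathcal L_C:f\ge s\}$, with the Kolmogorov distance $\|P-Q\|_\infty$. This set is convex, so (3) shows that $D_\alpha$ is $O(C/s^2)$-Lipschitz on $\mathcal E^2$. Thus (S) holds with $\gamma'=\gamma/2$ and $\xi=c\gamma s^2/C$, for a small constant $c$. DKW and projection on a finite net, as in Lemma 4, give (L) with $\rho=\beta/10$ and $n_0=O(\xi^{-2}\log(1/\beta))$.

By Lemma 3, whenever $s\le\mu$ the last step fails with probability at most $\beta/2$. Its budget is
$$O\big(C^2Ds^{-5}\gamma^{-3}\log(1/\beta)\big),$$
which also bounds the cost of the earlier stages. This bound grows by a factor $32$ when $s$ is halved, while stage $r^\star+j$ is reached with probability at most $64^{-j}$. Summing over $j$ gives the stated expectation. ∎
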